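# How Long to Listen Before Doubting Your LLM

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbasi Yadkori et al. (2024) detect hallucinations by prompting a language model for $n$ successive responses and lower-bounding their mutual information. Their finite-sample guarantee uses sampled tuples together with the joint probability of each tuple. With $N$ possible answers, it can require order $N^n$ samples. We ask how many samples *any* procedure with these inputs needs to distinguish zero mutual information from mutual information at least $\varepsilon$, for fixed $n$ and $\varepsilon$ as $N\to\infty$. For $n=2$ the answer is $N^{2/3}$, up to logarithmic factors. For every sufficiently large $n$ it is
$$N^{1-\Theta(\ln\ln n/\ln n)}.$$
The latter lower bound comes from an exactly Bayesian model whose mutual information is unbounded, but whose samples and likelihoods look like those of a perfect model. Both sides of this result rest on Müntz-type approximation. The restriction to joint probabilities matters: if the $n$ chain-rule factors are reported separately, the answer is $\sqrt N$, up to logarithmic factors, for every fixed $n\ge2$.

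## 1 Introduction

> "Just the place for a Snark! I have said it thrice:
> What I tell you three times is true."
>
> —*The Hunting of the Snark*, Lewis Carroll

The Bellman takes his own repetitions for evidence. Abbasi Yadkori et al. (2024) observed that language models do the same when they lack knowledge, and they turned this into a test. A model is asked one question $n$ times and is shown its earlier responses each time. The ground truth is assumed to ignore those responses. The mutual information (MI) among the model's responses is then a lower bound on its divergence from the truth, however many answers are correct.

The MI has to be estimated. Their Algorithm 1 samples response tuples and evaluates the joint probability of each, and their Theorem 4.6 controls the error through the missing mass. This guarantee is informative only once the sample covers most of the distribution. If the model spreads evenly over a constant fraction of all tuples, that takes order $N^n$ samples.

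Existing tools already do better. Averaging the negative log-probabilities estimates the joint entropy, and each marginal entropy can be estimated from $O(N/\ln N)$ samples (Valiant and Valiant, 2011). In the other direction, a birthday argument shows that order $\sqrt N$ samples are needed. To our knowledge, these were the best available bounds, so the exponent of $N$ could have been anywhere in $[1/2,1]$.

**Contributions.** We study the most basic task that an MI score must perform: distinguishing MI zero from MI at least $\varepsilon$. All results are for fixed $n$ and $\varepsilon$ and large $N$. In (i)–(iii), a procedure sees only sampled tuples and their joint probabilities.

*(i)* For $n=2$, the sample complexity is $N^{2/3}$ up to logarithmic factors (Section 3).

*(ii)* For all sufficiently large $n$, it is $N^{1-\Theta(\ln\ln n/\ln n)}$ (Section 4). This is our main result. Likelihoods always save a power of $N$, but the saving vanishes as the chain of prompts grows.

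*(iii)* The large-$n$ lower bound compares a model that equals the ground truth with a mixture of i.i.d. sources. It therefore limits every valid lower confidence bound on epistemic uncertainty, whether or not that bound uses MI.

*(iv)* If the conditional probability of each response is reported, the sample complexity is $\sqrt N$ up to logarithmic factors (Section 5). Multiplying these probabilities together thus loses a power of $N$.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\rho_n=\ln\ln n/\ln n$. Entropy is $H$, binary entropy is $h$, and total variation distance is $\mathrm{TV}$. The symbols $O$, $\Omega$ and $o$ refer to $N\to\infty$. They are uniform over distributions and may depend on $n$ and $\varepsilon$. "Large $n$" means larger than a universal constant.

## 2 Preliminaries

**Iterative prompting.** Fix a query with possible answers $[N]$. Let $\mu$ be the law of the response tuple $X=(X_1,\dots,X_n)$, called the pseudo joint distribution by Abbasi Yadkori et al. (2024). It may be any distribution on $[N]^n$. Its marginals are $\mu_j$, their product is $\mu^\otimes$, and
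$$I(\mu)=D_{\rm KL}(\mu,\mu^\otimes)=\sum_jH(\mu_j)-H(\mu).$$
The ground truth has the form $P^{\otimes n}$. The epistemic uncertainty $D_{\rm KL}(\mu,P^{\otimes n})$ is at least $I(\mu)$.

**Definition 2.1.** A *probability-revealing sample* (Onak and Sun, 2018) is a pair $(X,\mu(X))$ with $X\sim\mu$. Let $k^*(n,N,\varepsilon)$ be the least number of independent such samples from which some test accepts every product distribution and rejects every $\mu$ with $I(\mu)\ge\varepsilon$, each with probability at least $2/3$.

Appending a constant coordinate shows that $k^*$ is nondecreasing in $n$.

**Patterns.** Write $k$ tuples as the rows of a $k\times n$ array. Its *pattern* records which cells hold equal answers. In our lower bounds, the answers are renamed by a single uniformly random permutation of $[N]$. The data then carry no information beyond the pattern and the revealed probabilities.

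**Batches.** A *batch of rate $k$* consists of $\mathrm{Poi}(k)$ fresh samples, so counts of disjoint events are independent. Capping the total sample size at twice its mean changes our error probabilities by $o(1)$.

## 3 Detecting dependence in short chains

Dependence can be detected without estimating any marginal entropy. It is enough to compare the log-likelihood of genuine tuples with that of tuples assembled from independent parts.

**Lemma 3.1.** Let $\tau=\varepsilon/(2N^n)$ and $\ell(y)=\ln\max\{1,\mu(y)/\tau\}$. The gap $\mathbb E_\mu\ell-\mathbb E_{\mu^\otimes}\ell$ is zero if $\mu$ is a product, and is always at least $I(\mu)-\varepsilon/2$.

We cannot request the probability of an assembled tuple. Occasionally, however, a sampled tuple agrees in each coordinate $j$ with a tuple from a separate $j$th batch. These coincidences among $n+1$ tuples allow us to estimate $\mathbb E_{\mu^\otimes}\ell$.

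**Theorem 3.2.** For fixed $n\ge2$ and $\varepsilon>0$,
$$\Omega(N^{2/3})\le k^*(n,N,\varepsilon)\le O\big(N^{n/(n+1)}\ln^4N\big).$$

The proofs are in Appendix B. For $n=2$, the bounds agree up to the logarithmic factor.

## 4 The sample complexity of long chains

For large $n$, neither side of Theorem 3.2 is tight.

**Theorem 4.1.** There is a universal $n_0$ such that, for all $n\ge n_0$, $\varepsilon>0$ and $N\ge N_0(n,\varepsilon)$,
$$N^{1-81\rho_n}\le k^*(n,N,\varepsilon)\le N^{1-\rho_n/25000}.$$

We have not optimized the constants, and our $n_0$ is very large.

The following intuition explains the rate. Under a product distribution, $\ln\mu(X)$ is a sum of $n$ independent terms, so each term is seen through the noise of the others. Recovering its $J$th moment amplifies errors by $n^{\Theta(J)}$. Only $J\asymp\ln N/\ln n$ moments are therefore accessible. Collisions of order up to $K$ then give access to sums of $p^c(\ln p)^r$ over answer probabilities $p$, for $c\le K$ and $r<J$. As in Müntz's theorem, these functions resolve a range of $\ln p$ of length about $J\sum_{c\le K}1/c$. The relevant $K$ is a power of $\ln n$, so this range has length about $\rho_n\ln N$.

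### 4.1 An uncertain model that passes for the truth

**Theorem 4.2.** For every large $n$ and all $N\ge N_0(n)$, there are distributions $\mu^{(0)},\mu^{(1)}$ on $[N]^n$ with the following properties.

1. $\mu^{(0)}=P^{\otimes n}$ for some $P$.
2. $\mu^{(1)}$ is a uniform mixture of i.i.d. laws, and $I(\mu^{(1)})\ge n\rho_n\ln N$.
3. After random renaming of the answers, the laws of $k\le N^{1-81\rho_n}$ probability-revealing samples from the two distributions are at total variation distance $o(1)$.

The proof is in Appendix C. The second model is an exact Bayesian: it has a prior over ground truths and treats its earlier responses as data.

**Corollary 4.3.** Let $n$ be large. Suppose a statistic $\widehat I$ of $k\le N^{1-81\rho_n}$ probability-revealing samples satisfies
$$\mathbb P_\mu\big(\widehat I\le D_{\rm KL}(\mu,P^{\otimes n})\big)\ge1-\delta\qquad\text{for all }\mu,P.$$
Then some $\mu$ with $I(\mu)\ge n\rho_n\ln N$ has $\mathbb P_\mu(\widehat I\le0)\ge1-\delta-o(1)$.

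*Proof.* Under every renaming of $\mu^{(0)}$, we have $\widehat I\le0$ with probability at least $1-\delta$. Apply Theorem 4.2 and average over renamings. ∎

The first two responses of $\mu^{(1)}$ already have unbounded MI (Appendix C.2). By Theorem 3.2, stopping after two prompts exposes this model with $O(N^{2/3}\ln^4N)$ samples. Thus, when only the joint likelihood is recorded, longer prompting can make the same model polynomially harder to expose.

### 4.2 A test with a matching rate

Put
$$K=\lfloor\sqrt{\ln n}\rfloor,\qquad J=\Big\lfloor\frac{\ln N}{500\ln n}\Big\rfloor,\qquad R=K^{J/24},\qquad p_*=R/N. \tag{1}$$
Let $\mathcal T$ consist of all vectors $\mathbf t\in[-1,1]^c$, with $1\le c\le4K$, that have at most four nonzero entries. For a distribution $\nu$ on $[N]^n$ and sets $S_j\subseteq[N]$, define
$$\varphi^\nu_{j,x}(t)=\frac1{p_*}\sum_{y:\,y_j=x}\nu(y)^{1+\mathrm it},\qquad M_j^\nu(\mathbf t)=p_*\sum_{x\in S_j}\prod_{l=1}^c\varphi^\nu_{j,x}(t_l).$$

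**Algorithm 1 (collision test).**

1. Draw $k_0=\lceil2\ln N/p_*\rceil$ samples. Let $S_j$ be the set of answers not seen in coordinate $j$.
2. From $k_0\lceil\ln^5N\rceil$ new samples, compute the empirical marginals $\widehat\mu_j$ and the mean $\widehat H$ of $\ln(1/\mu(X))$.
3. Draw $4K$ batches of rate $1/p_*$. Define $\widehat M_j(\mathbf t)$ by replacing the $l$th factor of $M_j^\mu(\mathbf t)$ with the sum of $\mu(X)^{\mathrm it_l}$ over the samples of batch $l$ that have $X_j=x$.
4. Let $\mathcal C$ be the set of distributions $\nu$ such that, for all $j$:
   - (a) $\nu_j\le p_*$ on $S_j$;
   - (b) $\sum_{x\notin S_j}|\nu_j(x)-\widehat\mu_j(x)|\le\ln^{-2}N$ and $|H(\nu)-\widehat H|\le1/\ln N$;
   - (c) $|M_j^\nu(\mathbf t)-\widehat M_j(\mathbf t)|\le N^{-1/10}$ for all $\mathbf t\in\mathcal T$ with entries in $N^{-1/10}\mathbb Z$.
5. Accept if and only if $\mathcal C$ contains a product distribution.

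We make no claim about running time. The sample is too small for standard estimators of the marginal entropies. Instead, any product distribution that fits the data certifies an upper bound on them.

**Lemma 4.4.** Let $n$ be large, let $\mu$ be arbitrary, and let $\pi$ be a product distribution. Suppose that $\mu_j,\pi_j\le p_*$ on $S_j$ and that $|M^\mu_j-M^\pi_j|\le N^{-1/20}$ on $\mathcal T$. Then
$$\sum_{x\in S_j}\mu_j(x)\ln\frac1{\mu_j(x)}\le\sum_{x\in S_j}\pi_j(x)\ln\frac1{\pi_j(x)}+o(1).$$

Appendix D proves this lemma and deduces the upper bound in Theorem 4.1. The lower bound follows from Theorem 4.2.

## 5 Tests that keep the chain-rule factors

An autoregressive model computes $\mu(X)$ as a product of $n$ conditional probabilities. Keeping them separate removes the noise described in Section 4.

**Proposition 5.1.** Fix $n\ge2$ and $\varepsilon>0$. If each sample reveals $\mu(X_j\mid X_1,\dots,X_{j-1})$ for every $j$, the task in Definition 2.1 needs $\Omega(\sqrt N)$ samples and can be solved with $O(\sqrt N\ln^4N)$.

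The proof is in Appendix B.

If the model can also score tuples that it did not generate, then $O(\ln^2N)$ samples and queries suffice. Indeed, $0\le\ell\le O(\ln N)$, so both expectations in Lemma 3.1 can be estimated directly. The experiments of Abbasi Yadkori et al. (2024) use such rescoring in their Algorithm 3. Our lower bounds do not apply to that algorithm.

## 6 Conclusions

Detecting epistemic uncertainty from sampled likelihoods does not require small missing mass, but it does require polynomially many samples in the number of answers. The exponent is $2/3$ for two responses and $1-\Theta(\ln\ln n/\ln n)$ for long chains. Further improvements beyond these orders must use more information from the model. The exact exponent for each $n\ge3$ remains open.

## Appendix A. Related work

### A.1 Testing and certifying MI from samples alone

Without likelihoods, independence testing at a small constant distance takes order $N^{n/2}$ samples (Acharya et al., 2015; Diakonikolas and Kane, 2016). Seyfried et al. (2025) and Svetlichnyy (2026) give nearly sharp bounds for testing the MI of two variables. McAllester and Stratos (2020) show that distribution-free lower confidence bounds from $k$ samples cannot exceed order $\ln k$. These lower bounds do not cover procedures that see probabilities.

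### A.2 Access to probabilities

The closest model is that of Onak and Sun (2018), who introduced probability-revealing samples and studied equality testing, distance estimation and support size. Canonne and Rubinfeld (2014) allow arbitrary probability queries and estimate entropy by averaging log-probabilities. Price et al. (2026) estimate total variation distance using prefix queries. The difficulty in our problem is that MI depends on marginal probabilities, which are never revealed.

### A.3 Techniques

Poissonization and moment matching are standard in entropy lower bounds (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Here we must also match the revealed likelihoods. Three-way collisions lead to the exponent $2/3$ in Batu and Canonne (2017) as well. Lemma 3.1 is a truncated form of the symmetrized-KL bound on MI (Palomar and Verdú, 2008; Aminian et al., 2015). The statistic in Proposition 5.1 is the one that defines the cutoff rate of a channel.

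Appendix D uses the approximation argument of von Golitschek (1983) and a subharmonicity estimate in the spirit of Borwein and Erdélyi (1997). Expressing a logarithm through repeated quadratic constraints appears in Fawzi et al. (2019).

## Appendix B. Omitted proofs from Sections 3 and 5

Auxiliary symbols are local to each proof in this appendix.

**Proof of Lemma 3.1.** For a product distribution, $\mu=\mu^\otimes$. In general, $\mathbb E_\mu\ell\ge-H(\mu)-\ln\tau$. Since $\sum_y\max\{\mu(y),\tau\}\le1+\varepsilon/2$, Gibbs' inequality gives
$$\mathbb E_{\mu^\otimes}\ell\le-H(\mu^\otimes)+\varepsilon/2-\ln\tau.$$
Subtract the two bounds. ∎

**Proof of the upper bound in Theorem 3.2.** Take batches $0,\dots,n$ of rate $k=N^{n/(n+1)}\ln^2N$. Let $Z_y$ count the tuple $y$ in batch $0$. Let $Z_{j,x}$ count the samples of batch $j$ with $X_j=x$. The statistic
$$W=\sum_{y:\,\mu(y)>0}\ell(y)\frac{Z_y}{k\mu(y)}\prod_{j=1}^n\frac{Z_{j,y_j}}k$$
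is observable and nonnegative. Its mean is $w=\mathbb E_{\mu^\otimes}\ell$, because $\ell$ vanishes off the support of $\mu$. If $\mu$ is a product, then
$$\begin{aligned}\operatorname{Var}W&=\sum_{y,y'}\ell(y)\ell(y')\mu(y)\mu(y')\Big[\Big(1+\frac{\mathbb 1\{y=y'\}}{k\mu(y)}\Big)\prod_j\Big(1+\frac{\mathbb 1\{y_j=y_j'\}}{k\mu_j(y_j)}\Big)-1\Big]\\&\le(\max\ell)^2\Big[(1+1/k)^n-1+\frac{(1+N/k)^n}k\Big]=O(\ln^{-4}N).\end{aligned}$$

Use $\lceil k\rceil$ further samples to obtain an estimate $\widehat\ell$ within $\varepsilon/8$ of $\mathbb E_\mu\ell$, with probability $1-o(1)$. Compute $\lceil\ln^2N\rceil$ independent copies of $W$. Reject if any copy is below $\widehat\ell-\varepsilon/4$.

For a product distribution, the threshold is at most $w-\varepsilon/8$. Chebyshev's inequality and a union bound give rejection probability $o(1)$.

If $I(\mu)\ge\varepsilon$, the threshold is at least $w+\varepsilon/8$. Since $w=O(\ln N)$, Markov's inequality shows that each copy falls below it with probability $\Omega(1/\ln N)$. Some copy therefore does so with probability $1-o(1)$. ∎

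**Proof of the lower bound in Theorem 3.2.** It suffices to take $n=2$. Fix an integer $D\ge\max\{144,4e^{2\varepsilon}\}$. By Gauss's theorem that every natural number is a sum of three triangular numbers, there are integers $b_1,b_2,b_3\ge1$ with
$$\sum_r b_r(b_r-1)=D^3-D^2.$$
Each is at most $2D^{3/2}$, so $2\sum_rb_r\le D^2$.

Form a graph from three stars with $b_1,b_2,b_3$ leaves and from $D^2-2\sum_rb_r$ isolated loops. A loop counts as one ordered edge and contributes degree one. The graph has $D^2$ ordered edges and at most $D^2$ vertices, and its squared degrees sum to $D^3$.

Replace each vertex by $s=\lfloor N/D^2\rfloor$ answers. Let $\mu^{(1)}$ be uniform on the ordered pairs of answers whose vertices are adjacent. Let $\mu^{(0)}$ be uniform on $[Ds]^2$. Both distributions are symmetric and always reveal the probability $(Ds)^{-2}$. Both have marginal collision probability $1/(Ds)$. On an edge $(v,v')$, the ratio of $\mu^{(1)}$ to the product of its marginals is $D^2/(\deg v\deg v')\ge\sqrt D/2$. Hence $I(\mu^{(1)})\ge\varepsilon$.

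Let $W$ count the pairs of equal cells in different rows. Its mean is the same in both models. Any two distinct equalities between cells hold together with probability at most $s^{-2}$.

We use the Chen–Stein bound (Arratia et al., 1989). It concerns a sum of indicators $Y_\alpha$, each independent of the family outside its neighborhood. The distance of this sum from the Poisson law of equal mean is at most
$$\sum_{\alpha\sim\beta}\mathbb EY_\alpha\,\mathbb EY_\beta+\sum_{\alpha\sim\beta,\ \alpha\ne\beta}\mathbb E[Y_\alpha Y_\beta].$$
Call two pairs of cells neighbors if they involve a common row. The two laws of $W$ are then within $O(k^3/s^2)$.

Except with probability $O(k/s+k^3/s^2)$, no row repeats an answer and no two equal pairs share a row. Patterns of this kind with the same $W$ differ only by permuting rows and swapping cells within rows. They are therefore equally likely within either model. The two pattern laws are thus within $O(k/s+k^3/s^2)$, which is below $1/3$ when $k$ is a small enough multiple of $N^{2/3}$. ∎

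**Proof of Proposition 5.1.** Fix $j\ge2$ and write $Z=(X_1,\dots,X_{j-1})$. Put
$$g(x)=\mathbb E\sqrt{\mu(x\mid Z)},\qquad b_j=\sum_xg(x)^2\le1.$$
For a batch of rate $k$, let $\widehat g(x)=k^{-1}\sum\mathbb 1\{X_j=x\}\mu(X_j\mid Z)^{-1/2}$, summed over the batch. These variables are independent across $x$, with means $g(x)$ and variances at most $1/k$. Two batches give an unbiased estimate $\sum_x\widehat g(x)\widehat g'(x)$ of $b_j$, with variance at most $2/k+N/k^2$.

Take $k=\sqrt N\ln^4N$, and reject if the estimate for some $j$ is below $1-\ln^{-3}N$. Product distributions have all $b_j=1$ and are accepted with probability $1-o(1)$.

Any $\mu$ is rejected with probability $1-o(1)$ unless all $b_j\ge1-2\ln^{-3}N$. Suppose the latter holds. The number $b_j$ is the mean Hellinger affinity between $\mu(\cdot\mid Z)$ and an independent copy. By convexity,
$$T:=\mathbb E\,\mathrm{TV}(\mu(\cdot\mid Z),\mu_j)\le\sqrt{2(1-b_j)}\le2\ln^{-3/2}N.$$
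Fano's inequality for a maximal coupling, together with concavity of $h$, gives $I(X_j;Z)\le T\ln N+h(T)=o(1)$. Summing over $j$ gives $I(\mu)=o(1)$, which proves the upper bound.

For the lower bound, put $M=\lceil e^\varepsilon\rceil$ and $D=M\lfloor N/M^2\rfloor$. Start from the uniform law on $[D]^n$. Modify it so that $X_2$ is uniform on one of $M$ disjoint blocks of size $D$, selected by $X_1\bmod M$. The MI becomes $\ln M\ge\varepsilon$, while every revealed factor remains $1/D$. In both models, all cells are distinct with probability $1-O(k^2/N)$. ∎

## Appendix C. Proof of Theorem 4.2

This appendix uses its own parameters:
$$K=\lceil\ln n\rceil,\qquad m=\Big\lfloor\frac n{2K}\Big\rfloor,\qquad q=e^{-1/(4K^2)},\qquad d=\lceil4K^2\ln(4K^2)\rceil,$$
$$J=\Big\lceil\frac{2\ln N}{\ln n}\Big\rceil,\qquad D=12Jd,\qquad B=K^J,\qquad L=\lfloor B^{1/n}\rfloor,\qquad\theta=L^{1-n}.$$
For large $n$, and then large $N$,
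$$K^{-3}\le q^d\le\frac1{4K^2},\qquad D\le JK^3,\qquad B^{K/2}\ge N^2.$$
It suffices to treat $k=\lfloor NB^{-40}\rfloor$, since this is at least $N^{1-81\rho_n}$.

For a polynomial in any number of variables, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients. This norm is submultiplicative.

### C.1 A small correction that matches many moments

Define the probability generating polynomials
$$U(z)=\frac{1+z+\dots+z^{m-1}}m,\qquad A(z)=z^{11Jd}\,U(z)^{\lceil J/m\rceil}.$$
For large $N$, the degree of $A$ is at most $D$.

**Lemma C.1.** For $1\le r\le K$, there is a real polynomial $E_r$ of degree at most $d$ such that $\|E_r\|\le2(2K^2)^r$ and $E_r(q^{r'})=\mathbb 1\{r=r'\}$ for $r'=0,\dots,K$.

*Proof.* Let $f$ be a real polynomial of degree at most $K$. Markov's inequality on $[0,1]$ states that $\|f'\|_\infty\le2K^2\|f\|_\infty$. Every point of $[0,1]$ is within $1/(4K^2)$ of $\{q^0,\dots,q^d\}$, so $\|f\|_\infty\le2\max_{0\le i\le d}|f(q^i)|$.

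Iterating Markov's inequality bounds the coefficient of $x^r$ in $f$ by $2(2K^2)^r\max_i|f(q^i)|$. By Hahn–Banach, this coefficient functional has the form $\sum_ie_if(q^i)$ with $\sum_i|e_i|\le2(2K^2)^r$. Set $E_r(z)=\sum_ie_iz^i$ and take $f(x)=x^{r'}$. ∎

**Lemma C.2.** There is a real polynomial $V$ of degree at most $D$, with $\|V\|\le1/B$, such that $V+(1-\theta^r)A$ is divisible by $(z-q^r)^J$ for each $r=0,\dots,K$.

*Proof.* Let
$$S(x)=\sum_{l=J}^{2J-1}\binom{2J-1}{l}x^l(1-x)^{2J-1-l}.$$
Then $x^J$ divides $S$, and $(1-x)^J$ divides $1-S$. Let $T_r$ be the Taylor polynomial of $A$ at $q^r$ of degree $J-1$. The polynomial
$$V=-\sum_{r=1}^K(1-\theta^r)\,S(E_r)\,T_r$$
has the required degree and divisibility properties.

To bound its norm, first note that
$$\|S(E_r)\|\le(1+2\|E_r\|)^{2J}\le B^{6r}.$$
Next consider the circle about $q^r$ of radius $q^{r/2}-q^r\ge2/K^3$. On this circle, $|A(z)|\le q^{11Jdr/2}\le B^{-11r}$. Cauchy's estimate and $\|(z-q^r)^l\|\le2^l$ give
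$$\|T_r\|\le B^{-11r}\sum_{l<J}K^{3l}\le B^{3-11r}.$$
Thus $\|V\|\le\sum_{r\ge1}B^{3-5r}\le1/B$. ∎

### C.2 The two models

Let $a_i$ and $v_i$ be the coefficients of $A$ and $V$. Since $V(1)=0$, the positive and negative parts of $v$ have equal mass:
$$s:=\sum_iv_i^+=\sum_iv_i^-\le1/B.$$
For each *level* $i=0,\dots,D$, put $p_i=B^{38}q^i/N$. Then
$$p_i\ge B^2/N,\qquad\sum_ip_i=O(p_0),\qquad kp_0\le B^{-2}.$$
To *place weight $w$ at probability $p$* means to create $\lfloor w/((1+s)p)\rfloor$ new answers, each of probability $p$.

Define $P$ by placing weight $a_i+v_i^+$ at probability $p_i$, for each level $i$. Let $\mu^{(0)}=P^{\otimes n}$.

Define a template $P^\circ$ with two kinds of answers at each level $i$:

- *private* answers, obtained by placing weight $a_i$ at probability $Lp_i$;
- *shared* answers, obtained by placing weight $v_i^-$ at probability $Lp_i$.

In each of $P$ and $P^\circ$, one extra answer receives the mass lost to rounding, which is $O(Lp_0)$. Since $kLp_0=o(1)$, this answer appears among $O(k)$ draws with probability $o(1)$.

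Let $G=\mathbb Z_L^n$. For a *color* $g\in G$, obtain $P_g$ from $P^\circ$ by renaming each private answer $x$ as $(x,g)$ and each shared answer $x$ as $(x,g_1)$. Set
$$\mu^{(1)}=L^{-n}\sum_{g\in G}P_g^{\otimes n}.$$
Under its marginal $P'$, a private answer at level $i$ has probability $\theta p_i$, and a shared answer has probability $p_i$. These probabilities are at least $B/N$. Both models therefore use at most $N$ answers.

**The MI is large.** Let $\alpha=1-o(1)$ be the private mass of $P^\circ$. Map each private answer to its color and every other answer to a blank. Each resulting coordinate has entropy $h(\alpha)+\alpha\ln|G|$. Any $j$ of these coordinates have joint entropy at most $jh(\alpha)+\ln|G|$. By data processing, the first $j$ responses have MI at least
$$(j\alpha-1)\ln|G|=(j-1-o(1))\ln B.$$
Since $\ln B\ge2\rho_n\ln N$, taking $j=n$ proves part 2 of the theorem. Taking $j=2$ proves the claim after Corollary 4.3.

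**The likelihoods obey the same formula.** Under $\mu^{(0)}$, a row with levels $i_1,\dots,i_n$ has probability $p_0^nq^{i_1+\dots+i_n}$. Under $\mu^{(1)}$, a row containing a private answer belongs to exactly one component. Its probability is
$$L^{-n}\prod_jLp_{i_j}=p_0^nq^{i_1+\dots+i_n}.$$
Some row consists entirely of shared answers with probability at most $ks^n=o(1)$.

It remains to compare the laws of the *observation*, which we define as the pattern together with the sum of the levels in each row.

### C.3 The observations are indistinguishable

**Step 1: Replace the mixture by independent cells.** Fill the array with independent draws from $P^\circ$. Giving each row an independent uniform color produces samples from $\mu^{(1)}$. Giving each cell its own color produces independent draws from $P'$.

Consider the bipartite multigraph whose vertices are rows and template answers, with one edge for each cell. A cycle through $r$ rows requires $r$ equalities between disjoint pairs of cells. The probability that a cycle exists is therefore at most
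$$\sum_{r\ge1}\big(kn^2\max_xP^\circ(x)\big)^r=o(1).$$

Suppose the graph is a forest. Give each template answer an independent uniform offset in $G$, and add it to the row color at every cell holding that answer. This does not change the pattern. On a forest, the map from vertex values to edge sums is a surjective group homomorphism. The new cell colors are therefore independent and uniform.

At a cost of $o(1)$, we may thus compare observations from independent cells with law $P$ and from independent cells with law $P'$.

**Step 2: Poissonize.** Draw $\mathrm{Poi}(\lambda)$ answers, where $\lambda=2nk$. Let $\Phi(c,i)$ count the answers at level $i$ that occur exactly $c\ge1$ times. The observation can be generated from $\Phi$ by ordering all occurrences uniformly and filling the array with the first $nk$. There are enough occurrences with probability $1-o(1)$.

Consider a class of $b$ answers, each of probability $p$. The number that occur is binomial with success probability $\kappa\le\lambda p$. Given that number, their multiplicities are i.i.d. Apply the bound
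$$\mathrm{TV}(\mathrm{Bin}(b,\kappa),\mathrm{Poi}(b\kappa))\le\kappa$$
(Barbour and Hall, 1984) to each class. At a total cost of $O(\lambda p_0)$, the entries of $\Phi$ become independent Poisson variables.

The distance between two Poisson processes is at most the $\ell_1$ distance between their intensities. Undoing the rounding therefore costs $O(\lambda Lp_0)=o(1)$. With $w_c(p)=\lambda^cp^{c-1}e^{-\lambda p}/c!$, the resulting means are
$$\Lambda_0(c,i)=\frac{(a_i+v_i^+)\,w_c(p_i)}{1+s},\qquad\Lambda_1(c,i)=\frac{a_i\,w_c(\theta p_i)+v_i^-\,w_c(p_i)}{1+s}.$$
In both cases, the expected total number of occurrences is $\lambda$.

**Step 3: Use most cells as noise.** Put $\tau=2/B$. Since $\lambda p_0\le1/B$, both $\Lambda_0(1,i)$ and $\Lambda_1(1,i)$ are at least $\lambda(1-\tau)a_i$. Split off an independent Poisson process of singletons with this intensity, and call them *donors*. Call all other occurrences *special*. The number of donors has the same law in both models. Given this number, their levels are i.i.d. with law $(a_i)$.

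The expected number of special occurrences is $\lambda\tau$. With probability $1-o(1)$, there are at most $\lambda\sqrt\tau$ of them and at least $\lambda/2$ donors. In that case, the probability that some row has at least $K$ special cells is at most
$$k\,2^n(2\sqrt\tau)^K=O(kB^{-K/2})=o(1).$$
Otherwise every row has at least $Km$ donors. We can then assign each special cell its own $m$ donors in the same row, without looking at any levels.

Replace each special answer of multiplicity $c$ and level $i$ by the vector
$$(i+\xi_1,\dots,i+\xi_c),$$
where the $\xi_l$ are independent with generating polynomial $A^m$. Each entry represents the level of one occurrence plus the levels of its assigned donors. Outside the exceptional events above, the observation can be simulated from these vectors and the number of donors. We order the occurrences, add the entries in each row, and draw fresh levels for the unassigned donors. This simulation is the same in both models.

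The vectors form a Poisson process. It remains to show that the $\ell_1$ distance $\Delta$ between its two intensities is $o(1)$.

**Step 4: Cancel the moments.** Define
$$\sigma_r(z)=V(q^rz)+(1-\theta^r)A(q^rz),$$
so that $\|\sigma_r\|\le2$. Expanding the exponential in $w_c$ gives
$$\sum_i(\Lambda_0-\Lambda_1)(c,i)\,z^i=\frac\lambda{1+s}\sum_{r\ge c-1}\frac{(-1)^{r+1-c}(\lambda p_0)^r}{c!\,(r+1-c)!}\,\sigma_r(z).$$
Passing to the noisy vectors replaces $\sigma_r(z)$ by
$$F_{r,c}=\sigma_r(z_1\cdots z_c)\prod_{l=1}^cA(z_l)^m.$$
Since $\sum_{c=1}^{r+1}1/(c!(r+1-c)!)\le2$,
$$\Delta\le2\lambda\sum_{r\ge0}B^{-r}\max_{c\le r+1}\|F_{r,c}\|. \tag{2}$$
We always have $\|F_{r,c}\|\le2$. The terms with $r>K$ therefore contribute $O(\lambda B^{-K})=o(1)$.

For $r\le K$, Lemma C.2 gives $\sigma_r=(1-z)^JQ_r$ with $\deg Q_r\le D-J$. Multiplying $\sigma_r$ by the power series of $(1-z)^{-J}$ shows that
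$$\|Q_r\|\le2\sum_{l=0}^{D-J}\binom{l+J-1}{J-1}=2\binom DJ\le2(eK^3)^J.$$

The polynomial $A^m$ is $U^J$ times a probability generating polynomial, and $\|(1-z)U\|=2/m$. Hence $\|(1-z)^jA^m\|\le(2/m)^j$ for $j\le J$. Now write
$$1-z_1\cdots z_c=\sum_{l=1}^cz_1\cdots z_{l-1}(1-z_l).$$
Its $J$th power expands into $c^J$ terms. Each is a monomial times $\prod_l(1-z_l)^{j_l}$ with $\sum_lj_l=J$. For $c\le K+1$ and large $n$, we obtain
$$\|F_{r,c}\|\le2\Big(\frac{2eK^3(K+1)}m\Big)^J\le2n^{-J/2}\le\frac2N.$$
These terms contribute $O(\lambda/N)=o(1)$ to (2). This proves Theorem 4.2. ∎

## Appendix D. Analysis of the collision test

We return to the parameters (1). Note that $n^J\le N^{1/500}$.

### D.1 Proof of Lemma 4.4

Fix $j$ and drop it from $\varphi$. For either distribution, write
$$u_x=\varphi_x(0),\qquad\langle f\rangle=p_*\sum_{x\in S_j}f(x).$$
A subscript $\mu$ or $\pi$ specifies the distribution used. On $S_j$ we have $|\varphi_x(t)|\le u_x\le1$. Also $\langle u\rangle\le1$ and $\langle1\rangle\le R$.

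Because $\pi$ is a product,
$$\varphi_x^\pi(t)=\chi(t)\,u_x^{1+\mathrm it},\qquad\chi(t)=p_*^{\mathrm it}\,\mathbb Ee^{-\mathrm it\xi}, \tag{3}$$
where $\xi=\sum_{l\ne j}\ln(1/\pi_l(X_l))$ for $X\sim\pi$. In particular, $\xi\ge0$ and $\mathbb E\xi\le n\ln N$.

**Step 1: Find frequencies at which the noise can be divided out.** Put $t_0=n^{-2}$. The function $F(z)=\mathbb Ee^{\mathrm iz\xi}$ is analytic and bounded by one in the upper half-plane, and $|F|=|\chi|$ on the real line. Jensen's inequality and the Poisson inequality for $\ln|F|$ give
$$-t_0n\ln N\le\ln F(\mathrm it_0)\le\frac1\pi\int_{\mathbb R}\frac{t_0\ln|F(t)|}{t^2+t_0^2}\,dt\le\frac1{8t_0}\int_{-t_0}^{t_0}\ln|\chi(t)|\,dt.$$
Here $1/\pi$ is the usual numerical constant. The mean of $\ln(1/|\chi|)$ on $[-t_0,t_0]$ is thus at most $4\ln N/n$. On a subset of length at least $t_0$, we have $|\chi|\ge N^{-8/n}\ge n^{-J}$.

Greedily choose $J$ points of this subset at mutual distances at least $t_0/(2J)$, and order them as $t_1<\dots<t_J$. For each $l$,
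$$\prod_{l'\ne l}|t_l-t_{l'}|\ge\Big(\frac{t_0}{2J}\Big)^{J-1}(l-1)!\,(J-l)!\ge\Big(\frac{t_0}{4e}\Big)^{J-1}\ge n^{-3J}. \tag{4}$$

**Step 2: Approximate fractional powers.** Use the nodes $\omega=c+\mathrm it_l$, for $2\le c\le K$ and $1\le l\le J$. For $\gamma\in(1,2)$, define the Lagrange coefficients
$$\alpha_\omega(\gamma)=\prod_{\omega'\ne\omega}\frac{\gamma-\omega'}{\omega-\omega'}.$$
Nodes with different real parts are at distance at least one. By (4), $|\alpha_\omega(\gamma)|\le K^{KJ}n^{3J}\le n^{4J}$.

For $u=e^{-a}$, the interpolation error $u^\gamma-\sum_\omega\alpha_\omega(\gamma)u^\omega$ equals $\prod_\omega(\gamma-\omega)$ times the divided difference of $z\mapsto e^{-za}$ at $\gamma$ and the nodes. Up to sign, this divided difference is the convolution on $[0,\infty)$ of $e^{-\gamma a}$ with all the functions $e^{-\omega a}$, as one checks by taking Laplace transforms. Its modulus is at most $\prod_\omega1/\operatorname{Re}\omega$. Hence, for $u\in[0,1]$,
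$$\Big|u^\gamma-\sum_\omega\alpha_\omega(\gamma)u^\omega\Big|\le\prod_\omega\frac{|\omega-\gamma|}{\operatorname{Re}\omega}\le\prod_{c=2}^K\Big(1-\frac1{2c}\Big)^J\le K^{-J/3}=R^{-8}. \tag{5}$$

Let $\gamma_r=1+2^{-r}$. Define $f_0=u^2$ and, for $r\ge1$,
$$f_r(x)=\operatorname{Re}\sum_{c,l}\frac{\alpha_{c+\mathrm it_l}(\gamma_r)}{\chi(t_l)}\,u_x^{c-1}\varphi_x(t_l).$$
We use these same coefficients under both distributions. Since $\overline{\varphi_x(t)}=\varphi_x(-t)$, each $f_r$ is a linear combination of the monomials $u^{c-1}\varphi(\pm t_l)$. The absolute values of its coefficients sum to at most $KJn^{5J}\le n^{6J}$. By (3) and (5),
$$|f_r-u^{\gamma_r}|\le R^{-8}\qquad\text{under }\pi. \tag{6}$$

**Step 3: Transfer quadratic identities to $\mu$.** Put $e_r=f_{r+1}^2-uf_r$. Since $2\gamma_{r+1}=1+\gamma_r$, (6) gives $|e_r|\le4R^{-8}$ under $\pi$.

The quantity $\langle e_r^2\rangle$ is a linear combination of moments indexed by $\mathcal T$, with absolute coefficient sum at most $4n^{24J}$. These moments differ between $\mu$ and $\pi$ by at most $N^{-1/20}\le n^{-25J}$. Therefore
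$$\langle e_r^2\rangle_\mu\le16R^{-15}+4n^{-J}\le20R^{-15}.$$
By Cauchy–Schwarz,
$$\langle|e_r|\rangle_\mu\le5R^{-7}. \tag{7}$$

Now work under $\mu$. Put $v=u+R^{-2}$ and $s_r=R^6\sum_{l<r}|e_l|$. We claim that
$$|f_r|\le v^{\gamma_r}(1+s_r).$$
This holds for $r=0$. If it holds for $r$, then $v^{1+\gamma_r}\ge R^{-6}$ gives
$$f_{r+1}^2\le v^{1+\gamma_r}(1+s_r)+|e_r|\le v^{2\gamma_{r+1}}(1+s_{r+1}).$$
Taking square roots proves the claim.

Since $v\le2$, it follows that $f_r\le u^{\gamma_r}+4R^{-2}+4s_r$. Apply (7), then the closeness of the moments, and finally (6). For $r\ge1$, this yields
$$\langle u^{\gamma_r}\rangle_\mu\ge\langle f_r\rangle_\mu-O(r/R)\ge\langle u^{\gamma_r}\rangle_\pi-O(r/R). \tag{8}$$

**Step 4: Pass to entropy.** Take $r=\lceil\log_2\sqrt R\rceil$ and $\beta=2^{-r}$. For $u\in[0,1]$,
$$0\le u\ln\frac1u-\frac{u-u^{1+\beta}}\beta\le\frac\beta2\,u\ln^2u.$$
Splitting at $u=1/N$ shows that $\langle u\ln^2u\rangle\le2\ln^2N$. Together with (8) and $|\langle u\rangle_\mu-\langle u\rangle_\pi|\le N^{-1/20}$, this gives
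$$\langle u\ln(1/u)\rangle_\mu\le\langle u\ln(1/u)\rangle_\pi+O(R^{-1/2}\ln^2N).$$
The error is $o(1)$, since $R$ grows as a positive power of $N$. Finally, the entropy contribution of $S_j$ equals $\langle u\ln(1/u)\rangle+\langle u\rangle\ln(1/p_*)$, and the second terms differ by $o(1)$. ∎

### D.2 Proof of the upper bound in Theorem 4.1

Algorithm 1 uses $O(NR^{-1}\ln^6N)$ samples. Moreover,
$$\ln R=\Big(\frac{\ln K}{12000\ln n}-o(1)\Big)\ln N.$$
The sample size is therefore at most $N^{1-\rho_n/25000}$ for large $n$ and $N$.

**The true distribution lies in $\mathcal C$ with probability $1-o(1)$.** Condition (a) fails with probability at most $nNe^{-k_0p_*}\le n/N$. Fix a first-stage sample for which it holds.

At most $k_0$ answers lie outside $S_j$. By Cauchy–Schwarz, the expected $\ell_1$ error in (b) is at most $\ln^{-5/2}N$. Also $\mathbb E\ln^2\mu(X)=O(\ln^2N)$. The inequalities of Markov and Chebyshev give (b).

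For (c), each empirical factor has mean $\varphi^\mu_{j,x}(t_l)$ and second absolute moment at most $u_x^2+u_x\le2u_x$. The factors are independent across batches and across $x$. Thus $\widehat M_j(\mathbf t)$ is unbiased, with variance at most
$$2^{4K}p_*^2\sum_{x\in S_j}u_x\le2^{4K}p_*.$$
There are $O(N^{4/10})$ grid points. Condition (c) therefore fails with probability $O(N^{6/10}p_*)=o(1)$.

In particular, every product distribution is accepted with probability $1-o(1)$.

**Acceptance certifies small MI.** Suppose that $\mathcal C$ contains both $\mu$ and a product distribution $\pi$. For any $\nu$ satisfying (a),
$$\Big|\frac{\partial M_j^\nu}{\partial t_l}\Big|\le\sum_y\nu(y)\ln\frac1{\nu(y)}\le n\ln N.$$
Rounding to the grid shows that $|M_j^\mu-M_j^\pi|=O(N^{-1/10}\ln N)\le N^{-1/20}$ on all of $\mathcal T$. Lemma 4.4 therefore applies.

Outside $S_j$, the two marginals differ by at most $w=2\ln^{-2}N$ in $\ell_1$. The function $\eta(p)=p\ln(1/p)$ satisfies $|\eta(p)-\eta(p')|\le\eta(|p-p'|)$ whenever $|p-p'|\le1/2$. The entropy contributions outside $S_j$ thus differ by at most $w\ln(N/w)=o(1)$.

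Hence $H(\mu_j)\le H(\pi_j)+o(1)$ for every $j$. Condition (b) also gives $H(\mu)=H(\pi)+o(1)$. We conclude that
$$I(\mu)\le I(\pi)+o(1)=o(1).$$
Every $\mu$ with $I(\mu)\ge\varepsilon$ is therefore rejected with probability $1-o(1)$. ∎
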